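\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\sg}{\operatorname{sg}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A note on simple games with three or more equivalence classes of players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kurz and Samaniego counted the non-isomorphic simple games with $n$ players of exactly two types. We give an exact formula and sharp asymptotics for three types. As $n\to\infty$, uniformly for $5\le t\le n$, we show that in almost all simple games with $t$ types the sizes of the types differ by at most one. In this range we express the number of games, up to a factor $1+o(1)$, by the number of antichains in a single product of $t$ chains. For $t=4$ the same expression is correct up to a bounded factor.

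\medskip
\noindent
\textbf{Keywords:} simple games, monotone Boolean functions, Dedekind's problem, plane partitions, correlation inequalities.
\end{abstract}

\section{Introduction}

A legislature with two chambers and a president has three types of voters, and larger institutions have more. So it is natural to ask for the number $\sg(n,t)$ of non-isomorphic simple games with $n$ players and exactly $t$ equivalence classes of players. The case $t=1$, where $\sg(n,1)=n$, goes back to \cite{May}. Building on \cite{FS}, Kurz and Samaniego \cite[Theorem~2]{KS} found an exact formula for $\sg(n,2)$, which gives $\sg(n,2)\sim 2^{n+1}$. For $t\ge3$ the formulas known to us concern subclasses, such as complete games \cite{KT} or games with one minimal winning vector \cite{KSmin}. The closest other work counts antichains in a product of chains of \emph{equal} lengths, see \cite{MS,FRT,Ash2,KR} for the logarithm of their number and \cite{Kor,JPS,Ash1} for the number itself. To count games one must also find out which class sizes matter, and this requires a comparison of products of chains of different lengths.

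Here we carry out this comparison. For $t=3$ we obtain an exact formula and its asymptotics (Theorem~\ref{thm_three}). For larger $t$ write $n+t=qt+r$ with $0\le r<t$, and let $D(m^*)$ be the number of antichains in the product of $r$ chains with $q+1$ elements and $t-r$ chains with $q$ elements. Our main result, Theorem~\ref{thm_main}, says that
$$
  \sg(n,t)=(1+o(1))\,\frac{D(m^*)}{r!\,(t-r)!}\qquad\text{as $n\to\infty$, uniformly for $5\le t\le n$,}
$$
and that in almost all of these games the class sizes differ by at most one. This fails for $t=3$. For $t=4$ we prove the formula only up to a bounded factor. No closed expression for $D(m^*)$ is known when $t\ge4$. Nevertheless, we deduce the order of magnitude of $\log\sg(n,t)$ for all $3\le t\le n$, and its asymptotics for $t=o(n)$ (Corollary~\ref{cor_log}).

The enumeration results are in Section~\ref{sec_enum} and the comparison is in Section~\ref{sec_comp}. Notation and the quoted results are collected in Section~\ref{sec_prelim}.

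\section{Preliminaries}
\label{sec_prelim}

Let $N=\{1,\dots,n\}$ be the set of players.

\begin{definition}
A \emph{simple game} is a non-constant map $v\colon 2^N\to\{0,1\}$ with $v(S)\le v(T)$ whenever $S\subseteq T$. Players $i$ and $j$ are \emph{equivalent} if interchanging them leaves $v$ unchanged. Two games are \emph{isomorphic} if they differ by a permutation of $N$.
\end{definition}

We write $\preceq$ for the componentwise order, $\mathbf 1$ for the all-one vector, and $q^{(k)}$ for a list of $k$ entries equal to $q$.

\begin{definition}
A \emph{down-set} of a finite poset $Q$ is a subset that contains, with each element, all smaller ones. Let $D(Q)$ be the number of down-sets. The symbols $\Prob_Q$ and $\E_Q$ refer to a uniformly random down-set $I$ of $Q$. For $m\in\mathbb N^t$ the \emph{box} $B(m)$ is $\{x\in\mathbb Z^t:\mathbf 1\preceq x\preceq m\}$, and we write $D(m)$, $\Prob_m$, and $\E_m$ if $Q=B(m)$.
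\end{definition}

Passing to maximal elements shows that $D(Q)$ is also the number of antichains. Note that $D(m)$ is symmetric in the entries of $m$, and equals $1$ if an entry is $0$.

We use the parameterization of \cite[Theorem~1]{KS} in the following form. Let $3\le t\le n$ and let $\mathcal C$ be the set of all $m\in\mathbb N^t$ with $m_i\ge2$ and $\sum_i m_i=n+t$. A \emph{pair} $(m,I)$ consists of some $m\in\mathcal C$ and a down-set $I$ of $B(m)$. Split $N$ into consecutive blocks $N_i$ of sizes $m_i-1$ and put $v(S)=0$ iff $(|S\cap N_1|,\dots,|S\cap N_t|)+\mathbf 1\in I$. This gives each monotone map for which the players within every block are equivalent exactly once. The pair is \emph{reduced} if the blocks are precisely the equivalence classes. In that case $v$ is not constant, so it is a simple game.

\begin{example}
Let $m=(2,2,3)$ and $I=\{x\in B(m):x_1=1\text{ or }x_3=1\}$. The blocks are $\{1\}$, $\{2\}$, and $\{3,4\}$. A coalition wins iff it contains player $1$ and at least one of the players $3$ and $4$. This pair is reduced.
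\end{example}

The symmetric group $S_t$ acts on pairs by permuting coordinates. Isomorphisms map classes to classes, so two reduced pairs give isomorphic games iff they lie in the same orbit. If $R(\pi)$ is the number of reduced pairs fixed by $\pi$, Burnside's lemma gives
\begin{equation}\label{eq_burnside}
  t!\,\sg(n,t)=\sum_{\pi\in S_t}R(\pi).
\end{equation}
For $i\ne j$ let $m^{ij}$ arise from $m$ by replacing $(m_i,m_j)$ with $(m_i+m_j-1,1)$. Exactly $D(m^{ij})$ down-sets of $B(m)$ make all players of $N_i\cup N_j$ equivalent.

We need two correlation inequalities. Daykin's inequality \cite{Day} states that any two families $\mathcal A,\mathcal B$ of subsets of a finite set satisfy
\begin{equation}\label{eq_daykin}
  |\mathcal A|\,|\mathcal B|\le|\{X\cup Y:X\in\mathcal A,Y\in\mathcal B\}|\cdot|\{X\cap Y:X\in\mathcal A,Y\in\mathcal B\}|.
\end{equation}
The FKG inequality \cite{FKG} implies that increasing events are non-negatively correlated under $\Prob_Q$. If $Q'$ is a down-set of $Q$, then $\Prob_{Q'}$ is $\Prob_Q$ conditioned on the decreasing event $I\subseteq Q'$. Hence
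\begin{equation}\label{eq_mono}
  \Prob_Q(X\subseteq I)\ge\Prob_{Q'}(X\subseteq I)\qquad\text{for all }X\subseteq Q'.
\end{equation}
If instead $Q\setminus Q'$ is a down-set, then conditioning on $Q\setminus Q'\subseteq I$ gives the reverse inequality.

Down-sets of three-dimensional boxes are plane partitions. Let $D_{\rm s}(a,c)$ count the down-sets of $B(a,a,c)$ that are invariant under swapping the first two coordinates. Let $D_{\rm c}(a)$ count those of $B(a,a,a)$ that are invariant under cyclic shifts. The formulas of MacMahon and Andrews, see \cite{Sta86}, read
\begin{gather}
  D(a,b,c)=\prod_{i=1}^a\prod_{j=1}^b\frac{i+j+c-1}{i+j-1},\qquad
  D_{\rm s}(a,c)=\prod_{1\le i\le j\le a}\frac{i+j+c-1}{i+j-1},\label{eq_pp}\\
  D_{\rm c}(a)=\prod_{i=1}^a\frac{3i-1}{3i-2}\prod_{1\le i\le j\le a}\frac{a+i+j-1}{2i+j-1}.\label{eq_cpp}
\end{gather}

The following facts about cubes are used only in Corollary~\ref{cor_log}. By \cite[Theorem~1.1 and Section~2.1]{FRT} we have
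\begin{equation}\label{eq_frt}
  \log_2D(q^{(t)})=\kappa(q,t)\,\sqrt{\frac{6}{\pi(q^2-1)t}}\;q^t\qquad(q,t\ge2),
\end{equation}
where $\kappa$ lies between two positive absolute constants and tends to $1$ as $t\to\infty$, uniformly in $q$. Moreover, for $t\ge4$ the limit
\begin{equation}\label{eq_lambda}
  \lambda_t=\lim_{q\to\infty}q^{1-t}\log_2D(q^{(t)})
\end{equation}
exists, see \cite[Equation~(4.1)]{KR}, which rests on work of Sheffield and Lammers. It is positive by (\ref{eq_frt}). For $t=3$, Equation~(\ref{eq_pp}) gives $\lambda_3=\frac32\log_2\frac{27}{16}$.

\section{A comparison of the possible sizes of $t$ equivalence classes}
\label{sec_comp}

From now on $3\le t\le n$ and $n+t=qt+r$ with $0\le r<t$, so that $q\ge2$. Put $m^*=((q+1)^{(r)},q^{(t-r)})$.

\begin{definition}
The \emph{spread} of $m\in\mathbb N_{>0}^t$ is $\delta(m)=\max_im_i-\min_im_i$, and $m$ is \emph{balanced} if $\delta(m)\le1$. A \emph{transfer} replaces two entries with $m_i\ge m_j+2$ by $m_i-1$ and $m_j+1$. We set
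$$
  \theta(m)=\Prob_m\big((m_1,m_2,1,\dots,1)\notin I\big)\qquad\text{and}\qquad\theta_t(q)=\theta(q+1,q+1,q^{(t-2)}).
$$
\end{definition}

A transfer decreases $\sum_i m_i^2$, so every sequence of transfers stops. By (\ref{eq_mono}) and its reverse, $\theta(m)$ is non-increasing in $m_3,\dots,m_t$ and non-decreasing in $m_1,m_2$. Appending an entry $1$ to $m$ does not change $\theta$. In particular, $\theta_t(q)\le\theta_5(q)$ for $t\ge5$.

Our plan is to bound the effect of a transfer by $\theta$, and then to show that $\theta_t(q)$ is small for $t\ge5$. Part (a) of the first lemma is an inequality of the cell transfer type of \cite{LP}, and part (b) is the known log-concavity of the order polynomial, see \cite{CPP}. Proving such statements by correlation inequalities is an established method, see \cite{CP,CPP}.

\begin{lemma}\label{lem_lc}
For $a,b\ge1$ and $c\in\mathbb N_{>0}^{t-2}$ we have
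\begin{enumerate}
\item[(a)] $D(a+1,b-1,c)\,D(a-1,b+1,c)\le\theta(a,b,c)^2\,D(a,b,c)^2$;
\item[(b)] $D(a+1,b,c)\,D(a-1,b,c)\le D(a,b,c)^2$;
\item[(c)] $D(a+1,b-1,c)\le\theta(a,b,c)\,D(a,b,c)$ if $a\ge b$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\in B(m)$ let $\bar x=m+\mathbf 1-x$. The map $I\mapsto\{x:\bar x\notin I\}$ is an involution on the down-sets of $B(m)$, which we call \emph{duality}. It gives
\begin{equation}\label{eq_dual}
  \Prob_m(\bar x\in I)=\Prob_m(x\notin I).
\end{equation}

(a) Work in $B(a+1,b+1,c)$. Let $\mathcal A$ consist of the down-sets that contain all points with $x_2=1$ and no point with $x_2=b+1$. Let $\mathcal B$ consist of those that contain all points with $x_1=1$ and no point with $x_1=a+1$. Then $|\mathcal A|=D(a+1,b-1,c)$ and $|\mathcal B|=D(a-1,b+1,c)$. Let $X\in\mathcal A$ and $Y\in\mathcal B$. The union $X\cup Y$ is determined by its part in $\{x_1,x_2\ge2\}$, a translate of $B(a,b,c)$, and it misses $(a+1,b+1,1,\dots,1)$. So there are at most $\theta(a,b,c)D(a,b,c)$ unions. The intersection $X\cap Y$ is a down-set of $B(a,b,c)$ that contains $(1,1,c)$. By (\ref{eq_dual}) the same bound holds for the number of intersections. Now apply (\ref{eq_daykin}).

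(b) Let $\mathcal A$ consist of all down-sets of $B(a+1,b,c)$, and $\mathcal B$ of those that contain all points with $x_1=1$ and none with $x_1=a+1$. There are at most $D(a,b,c)$ unions and at most $D(a,b,c)$ intersections.

(c) The sequence $f(j)=D(j,a+b-j,c)$, $0\le j\le a+b$, is positive, symmetric, and log-concave by (a). So $a\ge b$ implies $f(a+1)\le f(a-1)$. Hence $f(a+1)^2\le f(a+1)f(a-1)$, and (a) applies.
\end{proof}

\begin{lemma}\label{lem_half}
Let $x\in B(m)$. If some $\pi\in S_t$ satisfies $m_{\pi(i)}=m_i$ and $x_i+x_{\pi(i)}\le m_i+1$ for all $i$, then $\Prob_m(x\in I)\ge\frac12$.
\end{lemma}

\begin{proof}
The point $x'=(x_{\pi(i)})_i$ satisfies $x'\preceq\bar x$. Thus $\Prob_m(x\in I)=\Prob_m(x'\in I)\ge\Prob_m(\bar x\in I)=1-\Prob_m(x\in I)$.
\end{proof}

\begin{proposition}\label{prop_compare}
Let $m\in\mathbb N_{>0}^t$ with $\sum_im_i=n+t$. Then
\begin{enumerate}
\item[(a)] $D(m)\le\theta_t(q)\,D(m^*)$ if $m$ is not balanced;
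\item[(b)] $D(m)\le2^{\,2-\delta(m)/t}\,D(m^*)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem_lc}(c) no transfer decreases $D$. Repeated transfers lead to a permutation of $m^*$, so $D(m)\le D(m^*)$ in all cases.

(a) Up to order, the last transfer leads from $(a+1,b-1,c)$ to $(a,b,c)$, where $b\le a\le q+1$ and all $c_i\ge q$. Since $\theta(a,b,c)\le\theta_t(q)$, the claim follows from Lemma~\ref{lem_lc}(c).

(b) Let $k=\lfloor\delta(m)/t\rfloor$. We may assume $k\ge2$. The mean of the entries lies in $[q,q+1)$, and both extreme entries are at distance at least $\delta(m)/t$ from it. After reordering we therefore have $m_1\ge q+k$ and $m_2\le q-k$. Apply transfers that preserve these two inequalities for as long as possible, and call the result $m$ again.

If $m_1>q+k$, then $m_2=q-k$ and $m_i\ge q+k$ for all $i\ge3$, since otherwise another transfer is possible. The sum of the entries is then at least $qt+1+2(t-2)\ge qt+t$, a contradiction. So $m_1=q+k$. If $m_2<q-k$, then likewise $m_i\le q-k$ for all $i\ge3$, and the sum is less than $qt$. Hence $m=(q+k,q-k,c)$. Here $c$ is balanced with mean at least $q$, so all $c_i\ge q$.

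We claim that $D(q+1,q-1,c)\le\frac12D(q,q,c)$. For $t=3$ the quotient of the two counts is $q/(q+c)\le\frac12$ by (\ref{eq_pp}). For $t\ge4$ it is at most $\theta(q,q,c)\le\theta(q^{(t)})\le\frac12$, by Lemmas~\ref{lem_lc}(c) and~\ref{lem_half}. The log-concavity in Lemma~\ref{lem_lc}(a) now gives $D(q+k,q-k,c)\le2^{-k}D(q,q,c)\le2^{-k}D(m^*)$.
\end{proof}

It remains to bound $\theta_t(q)$. For $p\in B(q^{(t-2)})$ put
$$
  \beta(p)=\Prob_{(q+1,q^{(t-1)})}\big((q+1,q,p)\in I\big).
$$

\begin{lemma}\label{lem_beta}
\begin{enumerate}
\item[(a)] We have $1/\theta_t(q)\ge\sum_p\beta(p)^2$, and $1/\theta_t(q)\ge\beta(p)^2D(p)$ for every $p$.
\item[(b)] If $W$ is a down-set of $B(q^{(t-1)})$ and $(q,p)\in W$, then
$$
  \beta(p)\ge\Prob_{q^{(t)}}\big(\{q\}\times W\subseteq I\big)\cdot\Prob_W\big((q,p)\in I\big).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $Q=B(q+1,q+1,q^{(t-2)})$ and let $Q'$ arise from $Q$ by deleting the points with $x_1=x_2=q+1$. Then $\theta_t(q)=D(Q')/D(Q)$. A down-set $I$ of $Q'$ has exactly $D(K)$ extensions to a down-set of $Q$, where
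$$
  K=\{p:(q+1,q,p)\in I\text{ and }(q,q+1,p)\in I\}.
$$
So $1/\theta_t(q)=\E_{Q'}D(K)$. The FKG inequality, symmetry, and (\ref{eq_mono}) give $\Prob_{Q'}(p\in K)\ge\beta(p)^2$. Finally, $D(K)\ge|K|$, and $D(K)\ge D(p)$ whenever $p\in K$.

(b) Let $I$ be a random down-set of $B(q+1,q^{(t-1)})$ and condition on its part with $x_1\le q$. The layer $\{w:(q+1,w)\in I\}$ is then a uniformly random down-set of $J=\{w:(q,w)\in I\}$. If $W\subseteq J$, then by (\ref{eq_mono}) this layer contains $(q,p)$ with probability at least $\Prob_W((q,p)\in I)$. Again by (\ref{eq_mono}), the probability of $W\subseteq J$ is at least the first factor.
\end{proof}

\begin{proposition}\label{prop_large}
For $t\ge10$, $q\ge2$, and $d=\lfloor(t-6)/4\rfloor$ we have $\theta_t(q)\le2^{\,4-q^{d-1}/d}$.
\end{proposition}

\begin{proof}
Take $W=B(q^{(2d+2)},1,\dots,1)$ and $p=(q^{(d)},1,\dots,1)$. The largest point of $\{q\}\times W$ has $2d+3\le t/2$ entries $q$, and its other entries are $1$. The point $(q,p)$ has the entry $q$ in exactly half of the $2d+2$ non-trivial coordinates of $W$. By Lemma~\ref{lem_half} both factors in Lemma~\ref{lem_beta}(b) are at least $\frac12$. Hence $\theta_t(q)\le16/D(q^{(d)})$. The coordinate sum takes at most $dq$ values on $B(q^{(d)})$. So this box has an antichain with at least $q^{d-1}/d$ elements, and all of its subsets are antichains.
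\end{proof}

The case $t=5$ is more delicate and needs two further lemmas. The first is a standard consequence of the symmetry of Schur polynomials.

\begin{lemma}\label{lem_diag}
For $1\le j\le a$, a random down-set of the three-dimensional box $B(a,b,c)$ contains on average $jbc/(a+b)$ points with $x_1-x_2=a-j$.
\end{lemma}

\begin{proof}
Let $h(x_1,x_2)$ be the number of points of $I$ above $(x_1,x_2)$. Put $h=c$ if $x_1\le0$ and $x_2\le b$, and $h=0$ if $x_1\ge1$ and $x_2>b$. The rows $\mu^j=(h(a-j+i,i))_{1\le i\le j}$, $1\le j\le a+b$, form a Gelfand--Tsetlin pattern with top row $(c^{(b)},0^{(a)})$, and each such pattern arises once. These patterns correspond to the semistandard tableaux of shape $(c^{(b)})$ with entries at most $a+b$, where the sum of $\mu^j$ is the number of entries that are at most $j$ \cite[Section~7.10]{EC2}. As Schur polynomials are symmetric, each value occurs $bc/(a+b)$ times on average. For $j\le a$ the sum of $\mu^j$ is the number of points in question.
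\end{proof}

\begin{lemma}\label{lem_local}
For fixed $k$ and $M$ we have $\Prob_{q^{(5)}}\big((q,q,1,k,M)\in I\big)\to1$ as $q\to\infty$.
\end{lemma}

\begin{proof}
For $u\in B(q^{(4)})$ let $h(u)=|\{z:(u,z)\in I\}|$. Then $h$ is a uniformly random order-reversing map to $\{0,\dots,q\}$. Fix $u$ and let $A_z>0$ be the number of such maps with $h(u)=z$. By a theorem of Daykin, Daykin, and Paterson \cite{DDP}, see also \cite{CP}, we have $A_{z-1}A_{z+1}\le A_z^2$. (To see this, apply (\ref{eq_daykin}) to the down-sets of the maps $h+1$ with $h(u)=z-1$ and of the maps $h$ with $h(u)=z+1$.)

For $0\le i,j,l<k$ put $u_{ijl}=(q-i,q-j,1,1+l)$. We show that $h(u_{ijl})\to\infty$ in probability. The case $(i,j,l)=(0,0,k-1)$ is the lemma.

For $u=u_{0ll}$ and for $u=u_{l0l}$, the point $\bar u$ is a permutation of $u$. By duality $A_z=A_{q-z}$. Together with log-concavity this gives $\Prob(h(u)=z)\le1/(q+1-2z)$ for $z\le q/2$, so $h(u)\to\infty$ in probability. Since $h$ is order-reversing, this settles all cases with $\max\{i,j\}\ge l$.

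For $i,j<l$ we use induction on $2l-i-j$. The lower covers of $u_{ijl}$ are $u_{i+1,j,l}$, $u_{i,j+1,l}$, and $u_{i,j,l-1}$. So the minimum $U$ of $h$ on these three points tends to infinity in probability. Given all other values of $h$, the value $h(u_{ijl})$ is uniform on an interval of non-negative integers with upper end $U$. For every fixed $M'$ we get $\Prob(h(u_{ijl})<M')\le\E\min\{1,M'/(U+1)\}\to0$.
\end{proof}

\begin{proposition}\label{prop_five}
We have $\theta_5(q)\to0$ as $q\to\infty$.
\end{proposition}

\begin{proof}
Fix $k\ge1$, put $M=12k^2$ and $y=\lceil q/2\rceil$, and let $q$ be large. Consider the down-set
$$
  W=B(q-k+1,1,k,y)\cup B(q,1,k,M)\subseteq B(q,1,k,y).
$$
A random down-set of $B(q^{(5)})$ contains $(q,q-k+1,1,k,y)$ with probability at least $\frac12$, by Lemma~\ref{lem_half} with $\pi=(1\,3)(2\,4)$. Together with Lemma~\ref{lem_local} this gives $\Prob_{q^{(5)}}(\{q\}\times W\subseteq I)\ge\frac13$ for large $q$.

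Now omit the trivial second coordinate, so that $W\subseteq B(q,k,y)$. Let $I$ be a random down-set of this box, and let $Z\le k$ be the number of $l$ with $(q,l,1)\in I$. Lemma~\ref{lem_diag} with $(a,b,c)=(q,y,k)$ and $j=1$ gives $\E Z=yk/(q+y)\ge k/3$.

If $I\not\subseteq W$, then $(q-k+1,1,M+1)\in I$, so $I$ has more than $M$ points with $x_1-x_2=q-k$. By Lemma~\ref{lem_diag} with $(a,b,c)=(q,k,y)$ and $j=k$, the expected number of such points is at most $k^2$. Markov's inequality yields $\Prob(I\not\subseteq W)\le\frac1{12}$. Conditioning on $I\subseteq W$ we obtain $\E_WZ\ge\frac k3-\frac k{12}=\frac k4$.

Lemma~\ref{lem_beta}(b) now gives $\sum_{l=1}^k\beta(1,l,1)\ge k/12$. By Lemma~\ref{lem_beta}(a) and the Cauchy--Schwarz inequality, $1/\theta_5(q)\ge k/144$ for all large $q$. Since $k$ was arbitrary, the claim follows.
\end{proof}

\section{Enumeration results}
\label{sec_enum}

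Let $\Sigma=\sum_{m\in\mathcal C}D(m)$ be the number of all pairs. We first show that pairs which are not reduced, or which have a symmetry, are rare. Let $\varepsilon$ be the maximum of $D(m)/D(m^*)$ over all $m\in\mathbb N_{>0}^t$ with sum $n+t$ and with an entry $1$. Such vectors have spread at least $q\ge2$. So Proposition~\ref{prop_compare} gives
\begin{equation}\label{eq_eps}
  \varepsilon\le\min\{\theta_t(q),\,2^{\,2-q/t}\}.
\end{equation}

\begin{lemma}\label{lem_sym}
Let $\pi\ne\mathrm{id}$ fix $m\in\mathcal C$ and let $L\ge1$ be an integer. The number of $\pi$-invariant down-sets of $B(m)$ is at most $2^{-L/2}D(m)+(q+1)^{tL}\varepsilon D(m^*)$.
\end{lemma}

\begin{proof}
For an invariant down-set $I$ let $A$ be the set of those maximal elements that are not fixed by $\pi$. It is a union of $\pi$-orbits of size at least two.

Suppose that $|A|\ge L$. Keep one chosen element of each orbit and delete from $I$ an arbitrary set of the other elements of $A$. This gives at least $2^{L/2}$ down-sets $I'$, and each of them determines $I=\bigcup_{j\ge0}\pi^jI'$. So there are at most $2^{-L/2}D(m)$ such $I$.

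Since $|B(m)|\le((n+t)/t)^t<(q+1)^t$, there are at most $(q+1)^{tL}$ sets $A$ with $|A|<L$. Choose $i$ with $j=\pi(i)\ne i$. The maximal elements outside $A$ form an antichain in $\{x\in B(m):x_i=x_j\}$, and this poset embeds into $B(m^{ij})$. So there are at most $D(m^{ij})\le\varepsilon D(m^*)$ choices for them.
\end{proof}

To prove a limit statement for $n\to\infty$ uniformly in $t$, we may pass to subsequences. It therefore suffices to treat two cases: either $t$ is fixed and $q\to\infty$, or $t\to\infty$ and $q\ge2$ is arbitrary.

\begin{proposition}\label{prop_sum}
As $n\to\infty$, uniformly for $3\le t\le n$, we have $R(\mathrm{id})=(1-o(1))\Sigma$ and $\sum_{\pi\ne\mathrm{id}}R(\pi)=o(\Sigma)$. Hence $\sg(n,t)=(1+o(1))\,\Sigma/t!$.
\end{proposition}

\begin{proof}
We have $|\mathcal C|\le n^t\le(qt)^t$ and $D(m^*)\le\Sigma$. At most $|\mathcal C|\binom t2\varepsilon D(m^*)$ pairs are not reduced. By Lemma~\ref{lem_sym} with $L=t^2+\lceil\sqrt q\,\rceil$, both relative errors are thus at most
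$$
  t!\,2^{-L/2}+t!\,(qt)^t(q+1)^{tL}\,\varepsilon .
$$
The first term tends to $0$. The logarithm of the factor in front of $\varepsilon$ is $O(t^3\sqrt q\log q)$. If $t$ is fixed, the second term tends to $0$ because $\varepsilon\le2^{2-q/t}$. If $t\to\infty$, it tends to $0$ by (\ref{eq_eps}) and Proposition~\ref{prop_large}, since $q^{d-1}/d\ge q\,2^{d-2}/d$. The last statement follows from (\ref{eq_burnside}).
\end{proof}

We can now treat three classes. Put
$$
  T_n=\sum_{z\in\mathbb Z^3,\;z_1+z_2+z_3=n}2^{-\frac12\sum_i(z_i-n/3)^2},
$$
which depends only on $n$ modulo $3$.

\begin{theorem}\label{thm_three}
Let $n\ge3$. Put $e_n=n+2$ if $n$ is even and $e_n=1$ otherwise. Put $g_n=D_{\rm c}(n/3+1)-n-2$ if $3\mid n$ and $g_n=0$ otherwise. With the products (\ref{eq_pp}) and (\ref{eq_cpp}) we have
\begin{align*}
  6\,\sg(n,3)={}&\sum_{\substack{a,b,c\ge2\\a+b+c=n+3}}D(a,b,c)+3\sum_{a=2}^{\lfloor(n+1)/2\rfloor}D_{\rm s}(a,n+3-2a)+2g_n\\
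  &-3(n-1)2^{n+1}+n^3+2n^2+2n-8+3e_n .
\end{align*}
Moreover, as $n\to\infty$,
$$
  \sg(n,3)\sim\frac{2^{1/4}e^{\zeta'(-1)}}6\;T_n\;n^{-1/12}\left(\frac{27}{16}\right)^{(n+3)^2/6}.
$$
\end{theorem}

\begin{proof}
We evaluate (\ref{eq_burnside}). For each of the $\binom{n-1}2$ vectors $m\in\mathcal C$, exactly $n+2$ down-sets make all players equivalent. If a given block has $j$ players, then $D(j+1,n-j+1)=\binom{n+2}{j+1}$ down-sets make the players of the two other blocks equivalent. The sizes of these two blocks can be chosen in $n-1-j$ ways. So
\begin{align*}
  R(\mathrm{id})&=\Sigma-\binom{n-1}2(n+2)-3\sum_{j=1}^{n-1}(n-1-j)\left(\binom{n+2}{j+1}-(n+2)\right)\\
  &=\Sigma-3(n-2)(2^{n+1}-n-3)+(n-1)(n-2)(n+2),
\end{align*}
where we have averaged the terms for $j$ and $n-j$.

A pair fixed by $(1\,2)$ has $m=(a,a,n+3-2a)$. If the players of $N_3$ are equivalent to those of another block, then by symmetry all players are equivalent. So the pair fails to be reduced iff the players of $N_1\cup N_2$ are equivalent, which holds for $\binom{n+2}{2a-1}$ down-sets, all of them invariant. The sum of these binomial coefficients over $2\le a\le\lfloor(n+1)/2\rfloor$ is $2^{n+1}-(n+2)-e_n$. Hence each of the three transpositions has
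$$
  R(\pi)=\sum_{a=2}^{\lfloor(n+1)/2\rfloor}D_{\rm s}(a,n+3-2a)-2^{n+1}+n+2+e_n .
$$
A pair fixed by a $3$-cycle has three blocks of equal size, and it is reduced unless all players are equivalent. So each of the two $3$-cycles has $R(\pi)=g_n$. Adding up gives the exact formula.

For the asymptotics let $s=n+3=a+b+c$ and $H(k)=\prod_{i=0}^{k-1}i!$. Then (\ref{eq_pp}) becomes
$$
  D(a,b,c)=\frac{H(a)H(b)H(c)H(s)}{H(s-a)H(s-b)H(s-c)}.
$$
Barnes' expansion \cite{Barnes} states that
$$
  \ln H(k)=\tfrac12k^2\ln k-\tfrac34k^2+\tfrac k2\ln(2\pi)-\tfrac1{12}\ln k+\zeta'(-1)+o(1).
$$
Let $\psi(x)=\frac12x^2\ln x-\frac12(1-x)^2\ln(1-x)$. For $m\in\mathcal C$ of bounded spread we obtain
$$
  \ln D(m)=s^2\sum_{i=1}^3\psi(m_i/s)-\tfrac1{12}\ln\tfrac s8+\zeta'(-1)+o(1).
$$
We have $3\psi(\frac13)=\frac16\ln\frac{27}{16}$ and $\psi''(\frac13)=-\ln2$. In the Taylor expansion at $\frac13$ the linear terms cancel, so
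$$
  D(m)\sim2^{1/4}e^{\zeta'(-1)}n^{-1/12}\left(\tfrac{27}{16}\right)^{s^2/6}\,2^{-\frac12\sum_i(m_i-s/3)^2}.
$$
At most $(\delta+1)^t$ vectors in $\mathcal C$ have spread $\delta$, because $m-(\min_im_i)\mathbf 1$ determines $m$. By Proposition~\ref{prop_compare}(b) and dominated convergence in each residue class of $n$, we may sum the last relation over $\mathcal C$. Proposition~\ref{prop_sum} finishes the proof.
\end{proof}

For $n=3,\dots,8$ the formula gives $0$, $6$, $77$, $572$, $3843$, and $26539$. In each residue class $T_n\approx5.2335$, so the constant in front of $n^{-1/12}$ is about $0.879$. The balanced vectors contribute only $1$ or $3\cdot2^{-1/3}$ to $T_n$, which is less than half. From five classes on they dominate.

\begin{theorem}\label{thm_main}
Write $n+t=qt+r$ with $0\le r<t$, and let $m^*=((q+1)^{(r)},q^{(t-r)})$. As $n\to\infty$, uniformly for $5\le t\le n$, the number of non-isomorphic simple games with $n$ players and $t$ equivalence classes is
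$$
  \sg(n,t)=(1+o(1))\,\frac{D(m^*)}{r!\,(t-r)!}.
$$
In a proportion $1-o(1)$ of these games every class has $\lfloor n/t\rfloor$ or $\lceil n/t\rceil$ players. For $t=4$ we have $\sg(n,4)=\Theta(D(m^*))$.
\end{theorem}

\begin{proof}
Write $\Sigma=\binom trD(m^*)+\Sigma'$, where $\Sigma'$ is the contribution of the vectors that are not balanced. If $t\to\infty$, Propositions~\ref{prop_compare}(a) and~\ref{prop_large} give
$$
  \Sigma'/D(m^*)\le(qt)^t\,2^{\,4-q^{d-1}/d}\to0 .
$$
If $t$ is fixed, Proposition~\ref{prop_compare} gives
$$
  \Sigma'/D(m^*)\le\sum_{\delta\ge2}(\delta+1)^t\min\{\theta_t(q),\,2^{\,2-\delta/t}\}.
$$
The right-hand side is bounded, which with Proposition~\ref{prop_sum} settles $t=4$. For $t\ge5$ we have $\theta_t(q)\le\theta_5(q)\to0$ by Proposition~\ref{prop_five}, so it tends to $0$ by dominated convergence. Thus $\Sigma'=o(D(m^*))$ uniformly for $t\ge5$, and the formula follows from Proposition~\ref{prop_sum}.

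By Burnside's lemma, the number of non-isomorphic games whose class sizes are not balanced is at most $\big(\Sigma'+\sum_{\pi\ne\mathrm{id}}R(\pi)\big)/t!$. For $t\ge5$ this is $o(\sg(n,t))$.
\end{proof}

\begin{corollary}\label{cor_log}
Let $V=(q+1)^rq^{t-r}$. As $n\to\infty$ we have
\begin{enumerate}
\item[(a)] $\log_2\sg(n,t)=\Theta(V\sqrt t/n)$, uniformly for $3\le t\le n$;
\item[(b)] $\log_2\sg(n,t)\sim\lambda_t\,(n/t)^{t-1}$ for each fixed $t\ge3$, with $\lambda_t$ as in (\ref{eq_lambda});
\item[(c)] $\log_2\sg(n,t)\sim\sqrt{6t/\pi}\;V/n$ if $t\to\infty$ and $t=o(n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem_lc}(b), $\log_2D(m)$ is concave in each $m_i$, and it vanishes at $m_i=0$. So $\log_2D(m)/\prod_im_i$ is non-increasing in each entry, and
$$
  \frac{\log_2D((q+1)^{(t)})}{(q+1)^t}\le\frac{\log_2D(m^*)}{V}\le\frac{\log_2D(q^{(t)})}{q^t}.
$$
The bounds for $\Sigma'$ in the last proof also hold for $t=3$, so $\log_2\sg(n,t)=\log_2D(m^*)+O(t\log t)$. The error term is $o(V\sqrt t/n)$, since $V\sqrt t/n\ge q^{t-1}/\sqrt t$. Now use (\ref{eq_frt}), (\ref{eq_lambda}), and $n/t<q\le n/t+1$.
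\end{proof}

If $t$ divides $n$, then $B(m^*)$ is a cube. For $t\to\infty$ the number $D(q^{(t)})$ is known up to a factor $1+o(1)$ if $q=2$ \cite{Kor}, if $q=3$ \cite{JPS}, and if $3\le q\le t/(C\log^4t)$ for an absolute constant $C$ \cite[Theorem~1.1]{Ash1}. By Theorem~\ref{thm_main}, dividing these expressions by $t!$ gives asymptotic formulas for $\sg((q-1)t,t)$.

We do not know whether the first two statements of Theorem~\ref{thm_main} also hold for $t=4$. Our argument stops there because $\theta(q,q,q,q)=\frac12$ by duality, so the bound in Lemma~\ref{lem_lc}(c) gains only a constant factor.

\end{document}
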